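# Clustering Aggregation with Missing Values

Claude

*Autonomous unpublished manuscript*

Several clusterings are given, each covering only some of the objects, and we seek one clustering with the fewest disagreements on the pairs that were observed. When the missing entries are unrestricted, the best known approximation ratio is $O(\log n)$. We prove that for all fixed $\alpha,\varepsilon>0$ there is a deterministic polynomial-time $(2+\varepsilon)$-approximation, provided that every object occurs in at least an $\alpha$ fraction of the inputs. The ratio does not depend on $\alpha$, although the exponent of the running time does. The result follows from a theorem on correlation clustering, which gives ratio $2+\varepsilon$ whenever the unlabeled pairs contain no clique of some fixed size. Under the Unique Games Conjecture the constant 2 is optimal: ratio $2-\varepsilon$ is NP-hard once the number of inputs, or the excluded clique size, is a large enough constant. Under the same conjecture, every subgraph-closed family of patterns of unlabeled pairs either admits ratio $2+\varepsilon$ or admits no constant ratio.

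Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; I.5.3 [**Pattern Recognition**]: Clustering

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Clustering aggregation, Correlation clustering, Missing values, Hardness of approximation

## 1. INTRODUCTION

A data set can usually be clustered in many ways, by different attributes, algorithms, or owners. *Clustering aggregation*, as formulated by Gionis, Mannila and Tsaparas [2007], asks for the clustering that has the fewest pairwise disagreements with a given list. One of their main arguments for this formulation is that it accommodates missing values. The guarantees known for it, from their analysis of the factor 2 to the recent $1.21+\varepsilon$ [Azgor et al. 2026], require every input to give a verdict on every pair. This paper asks what can be guaranteed when an input is silent about the objects it has not seen.

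| | $\mathcal C_1$ | $\mathcal C_2$ | $\mathcal C_3$ | $\mathcal C$ |
|---|---|---|---|---|
| $v_1$ | 1 | ? | 1 | 1 |
| $v_2$ | 1 | ? | ? | 1 |
| $v_3$ | 1 | 1 | ? | 1 |
| $v_4$ | ? | 1 | 2 | 2 |

Fig. 1. Three partial clusterings and an optimal aggregate $\mathcal C$. Question marks denote missing values.

Figure 1 shows the difficulty. No two inputs disagree on any pair. Yet no clustering agrees with all three, since $\mathcal C_1$ and $\mathcal C_2$ link $v_1$ to $v_4$ while $\mathcal C_3$ separates them. No input is a candidate solution, and the distances between inputs do not control the optimum.

If each input sees only two objects, we obtain correlation clustering on an arbitrary graph. That problem has an $O(\log n)$-approximation and, under the Unique Games Conjecture (UGC), no constant-factor approximation [Charikar et al. 2005; Demaine et al. 2006; Chawla et al. 2006]. We show that this obstruction needs large sets of objects about whose mutual relations almost nothing is known. Our results are the following.

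- For fixed $t$ and $\varepsilon>0$, correlation clustering has a deterministic polynomial-time $(2+\varepsilon)$-approximation if every $t+1$ objects include a labeled pair. Theorem 1 proves this in a weighted form. To our knowledge, the previous ratio in this generality was $O(\log n)$.

- Clustering aggregation has the same guarantee if every object occurs in a fixed positive fraction of the inputs (Corollary 1). The number of inputs and the numbers of clusters are unrestricted, and an adversary may choose the missing entries.

- Under the UGC, for every $\varepsilon>0$, ratio $2-\varepsilon$ is NP-hard for some constant number of inputs, and also for some constant $t$ (Theorem 2). So 2 is the least constant for which the preceding statements hold.

A proof of the UGC [Khot 2002] has recently been announced [OpenAI 2026]. We keep it as an explicit hypothesis to show where it is used.

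Section 2 describes settings covered by the results, and Section 3 gives the definitions. The algorithms appear in Section 4, and their analysis and the lower bound in Section 5. Section 6 discusses earlier work, and Section 7 concludes.

## 2. APPLICATIONS OF AGGREGATION WITH MISSING VALUES

**Categorical data:** An attribute partitions the rows in which it is present. Our guarantee holds, for example, whenever each row has at least one percent of its entries.

Gionis et al. replace each missing verdict by a coin toss. With a fair coin, this adds the same amount to the cost of every clustering. That amount can be of order $n^2$ even when the observed data are perfectly consistent, so a ratio for the enlarged cost gives no ratio for the observed disagreements. They also suggest averaging, for each pair, over the attributes that observe it. Theorem 1 covers that objective under the same condition on the rows, if pairs that are never observed cost nothing.

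**Sites with different populations:** Suppose that a fixed number $m$ of institutions each cluster the individuals in their own records. Everyone occurs in at least a $1/m$ fraction of the inputs, so no assumption on the overlaps is needed.

**Incomplete pairwise comparisons:** Suppose that pairs are labeled similar or dissimilar, and that some are unlabeled. It suffices that the graph of unlabeled pairs avoids any one fixed subgraph. For example, it may be bipartite, in which case half of all labels can be absent.

## 3. DESCRIPTION OF THE FRAMEWORK

Let $V$ be a set of $n$ objects. A *partial clustering* $\mathcal C_i$ is a partition of a subset $V_i\subseteq V$. For a partition $\mathcal C$ of $V$, let $d(\mathcal C_i,\mathcal C)$ count the unordered pairs within $V_i$ that exactly one of the two partitions places together.

**Problem 1 (Aggregation with missing values).** *Given partial clusterings $\mathcal C_1,\dots,\mathcal C_m$, find a partition $\mathcal C$ of $V$ that minimizes $D(\mathcal C)=\sum_i d(\mathcal C_i,\mathcal C)$.*

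**Problem 2 (Correlation clustering).** *Each pair of distinct objects has rational weights $w^+_{uv},w^-_{uv}\ge0$ with $w_{uv}=w^+_{uv}+w^-_{uv}\le1$. Find a partition of minimum cost, where a separated pair costs $w^+_{uv}$ and a joined pair costs $w^-_{uv}$.*

An instance is *unweighted* if all weights are 0 or 1. Its pairs with $w_{uv}=0$ are *unlabeled*. We set all diagonal weights to zero and write $w(v,S)=\sum_{u\in S}w_{uv}$, with similar notation for other sums.

An instance is *$(t,\theta)$-observed*, for $t\geq 1$ and $0<\theta\le1$, if every $t+1$ objects include a pair with $w_{uv}\ge\theta$.

To reduce Problem 1 to Problem 2, let $w^+_{uv}$ be the fraction of inputs that contain $u,v$ and join them. Let $w^-_{uv}$ be the fraction that contain both and separate them. The cost of $\mathcal C$ is then $D(\mathcal C)/m$.

**Observation 1.** *If every object occurs in at least $\alpha m$ inputs, the resulting instance is $(\lfloor2/\alpha\rfloor,\alpha^2/2)$-observed.*

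*Proof.* Suppose that $k>2/\alpha$ objects have all pairwise weights below $\alpha^2/2$. Let $X$ count those that occur in a random input. Then $\mathbb EX\ge k\alpha>2$, and
$$\mathbb EX^2\le\mathbb EX+k(k-1)\alpha^2/2<(\mathbb EX)^2,$$
which is impossible. □

**Observation 2.** *In a $(t,\theta)$-observed instance, if $w(v,X)\le b$ for all $v\in X$, then $|X|\le t(1+b/\theta)$.*

*Proof.* The pairs of weight at least $\theta$ form a graph on $X$ with degrees at most $b/\theta$. It has an independent set of size at least $|X|/(1+b/\theta)$, and such a set has at most $t$ elements. □

The cost of a partition is the sum over its clusters of
$$c(S)=\sum_{\{u,v\}\subseteq S}w^-_{uv}+\tfrac12w^+(S,V\setminus S).$$
The *cluster LP* [Cao et al. 2024] minimizes $\sum_Sc(S)z_S$ over $z\ge0$, subject to $\sum_{S\ni v}z_S=1$ for every $v$. Its dual maximizes $q(V)$ over $q\in\mathbb R^V$, subject to $q(S)\le c(S)$ for every $S$.

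## 4. ALGORITHMS

Fix $t$ and rational $\theta,\varepsilon\in(0,1]$. The main task is to find a violated dual constraint.

**The SEPARATE algorithm:** Given $q$, the algorithm looks for a set $S'$ with $q(S')>c(S')$. Put $M_{uv}=w^-_{uv}-w^+_{uv}$ and
$$\Phi(x)=\sum_v\left(\tfrac12w^+(v,V)-q_v\right)x_v+\tfrac12x^{\mathsf T}Mx .$$
This function is affine in each coordinate, and $\Phi(\mathbf 1_S)=c(S)-q(S)$.

A violating set $S$ may consist of pieces of very different sizes, with almost no observed pairs between them. We therefore work at the scale $\gamma\approx\sqrt{c(S)}$, regardless of $|S|$. At most $t$ objects determine $S$ up to $O(\gamma)$ errors. Nearly all the errors lie in a computable set of size $O(\gamma)$, and on that set an additive approximation is accurate enough.

Set
$$K=\lceil4t/\theta\rceil,\qquad\eta=\frac{\varepsilon}{8K^2},\qquad J=K+\frac4\eta,\qquad k=\lceil50K^2/\eta^3\rceil^2 .$$
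A *sketch* is a vector $\frac hk\sum_{j=1}^k\pm\mathbf 1_{\{v_j\}}$, where $h\in\{0,\dots,n\}$ and $v_1,\dots,v_k\in V$. The algorithm tries every $\gamma\in\{1,\dots,n\}$, every set $Z$ of at most $t$ objects, and every two sketches $a,b$. For each choice it forms
$$Y=Z\cup\{v: w^+_{vz}\ge\theta/2\text{ for some }z\in Z\}.$$
If $\gamma<1/\eta$, all sets $S'$ with $|S'\triangle Y|\le K\gamma$ become candidates. Otherwise it computes
$$T=\{u\in V:w^+(u,V\setminus Y)\le J\gamma\},$$
$$U=\{v\in Y:w^+(v,Y)\le J\gamma\}\cup\Big\{v\notin Y:\sum_{u\in T}w^+_{vu}(\mathbf 1_Y+a)_u\ge\frac{\eta\gamma}4\Big\}.$$
It then solves a linear program in $x\in[0,1]^V$. With $d=x-\mathbf 1_Y$, the program minimizes
$$\widetilde\Phi(x)=\Phi(\mathbf 1_Y)+\nabla\Phi(\mathbf 1_Y)\cdot d+\tfrac12\sum_{v\in U}d_v(Mb)_v$$
subject to
$$\|d\|_1\le K\gamma,\qquad\sum_{v\notin U}|d_v|\le K\eta\gamma,\qquad\sum_{v\in U}|(M(d-b))_v|\le\eta\gamma^2. \tag{1}$$
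If the program is feasible, its solution is rounded one coordinate at a time without increasing $\Phi$, and the resulting set becomes a candidate. The algorithm returns a candidate with negative $\Phi$ if there is one, and otherwise fails.

**The ROUND algorithm:** Given a feasible solution $z$ of the cluster LP, put
$$y_{uv}=\sum_{S\ni u,v}z_S,\qquad \ell_{uv}=w^+_{uv}(1-y_{uv})+w^-_{uv}y_{uv}.$$
Let $V'$ be the set of objects not yet clustered. Making $S\cap V'$ a cluster decides all pairs within $V'$ that meet $S$. The algorithm picks a set $S$ in the support of $z$ that meets $V'$, such that the cost of these decisions is at most twice the sum of their values $\ell_{uv}$. It removes this cluster and repeats.

**The AGGREGATE algorithm:** The algorithm first tries the connected components of the pairs with $w^+_{uv}>0$. They have cost zero if any partition does. Otherwise the optimum lies between the least positive weight and $n^2$.

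For each power $\lambda$ of $1+\varepsilon$ between that weight and $4n^2$, the algorithm runs the ellipsoid method on
$$q(V)\ge\lambda,\qquad q(S)\le c(S)\quad(S\subseteq V). \tag{2}$$
It calls SEPARATE on queries with $q(V)\ge\lambda$, and abandons the run if SEPARATE fails. After a completed run, it solves the cluster LP restricted to the singletons and the returned sets, and applies ROUND. The output is the best partition found.

## 5. THEORETICAL ANALYSIS

### 5.1 The SEPARATE algorithm

**Lemma 1.** *On a $(t,\theta)$-observed instance, if some set $S$ has $q(S)>(1+\varepsilon)c(S)$, then SEPARATE does not fail.*

*Proof.* Take such an $S$ that is minimal under inclusion. If $|S|\ge2$ and $v\in S$, minimality gives
$$c(S)<c(S\setminus\{v\})+c(\{v\})=c(S)+w^+(v,S)-w^-(v,S).$$
Hence, also when $|S|=1$,
$$w^-(v,S)\le w^+(v,S)\qquad(v\in S). \tag{3}$$
Let $\gamma=\max\{1,\lceil\sqrt{c(S)}\,\rceil\}$. We repeatedly use $w^+(S,V\setminus S)\le2\gamma^2$.

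**A first approximation:** Define the *load* of $v\in S$ as $w^-(v,S)+w^+(v,V\setminus S)$. Call $v$ *clean* if its load is at most $\gamma$. The loads sum to $2c(S)$, so at most $2\gamma$ members of $S$ are not clean. Let $Z$ be a maximal set of clean objects with all pairwise weights $w_{uv}$ below $\theta$. Then $|Z|\le t$.

Each $v\in Y\setminus S$ contributes at least $\theta/2$ to the load of some $z\in Z$. So does each clean $v\in S\setminus Y$: maximality gives a $z\in Z$ with $w_{vz}\ge\theta$, and $w^+_{vz}<\theta/2$. Therefore
$$|S\triangle Y|\le2\gamma+2t\gamma/\theta\le K\gamma .$$
If $\gamma<1/\eta$, then $S$ is a candidate and we are done. Assume from now on that $\eta\gamma\ge1$. In particular, $c(S)\ge\gamma^2/4$.

**Existence of sketches:** Let $d^*=\mathbf 1_S-\mathbf 1_Y$. For any matrix $A$ with $n_0$ rows, columns indexed by $V$, and entries in $[-1,1]$, some sketch $a$ satisfies
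$$\|a\|_1\le K\gamma,\qquad\|A(a-d^*)\|_1\le n_0K\gamma/\sqrt k. \tag{4}$$
Indeed, take $h=|S\triangle Y|$. If $h>0$, draw the $v_j$ independently and uniformly from $S\triangle Y$, with signs $d^*_{v_j}$. Each coordinate of $A(a-d^*)$ has mean zero and variance at most $h^2/k$, so the second bound holds in expectation.

Choose $a$ by applying (4) to the submatrix of $w^+$ with rows $S\setminus Y$, after setting the columns outside $T$ to zero. For $v\notin Y$, the sum in the definition of $U$ equals
$$w^+(v,S\cap T)+e_v,\qquad\text{where } e_v=\sum_{u\in T}w^+_{vu}(a-d^*)_u. \tag{5}$$
By (4), $\sum_{v\in S\setminus Y}|e_v|\le K^2\gamma^2/\sqrt k\le\eta^2\gamma^2/8$.

**Few errors lie outside $U$:** An object $v\in Y\setminus S$ outside $U$ has $w^+(v,S)>(J-K)\gamma=4\gamma/\eta$. There are at most $\eta\gamma/2$ such objects. Likewise, each $u\in S\setminus T$ has $w^+(u,V\setminus S)>4\gamma/\eta$, so $|S\setminus T|\le\eta\gamma/2$.

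By (5), an object $v\in S\setminus Y$ therefore belongs to $U$ unless $|e_v|>\eta\gamma/4$ or $w^+(v,S)\le\eta\gamma$. At most $\eta\gamma/2$ objects are of the first kind. By (3) and Observation 2, at most $t(1+2\eta\gamma/\theta)\le3t\eta\gamma/\theta$ are of the second kind. Altogether,
$$|(S\triangle Y)\setminus U|\le K\eta\gamma. \tag{6}$$

**The set $U$ is small:** It has at most $K\gamma$ members in $S\triangle Y$, and at most $2\gamma$ members in $S$ that are not clean. Let $X$ be the set of its clean members in $S\cap Y$. Each $v\in X$ has
$$w(v,X)\le w^+(v,Y)+w^-(v,S)\le(J+1)\gamma,$$
so $|X|\le KJ\gamma$ by Observation 2.

It remains to count the members outside $S\cup Y$. By the definition of $T$ and the bound $\|a-d^*\|_1\le2K\gamma$, the absolute values of (5), summed over $v\notin S\cup Y$, total at most $2\gamma^2+2KJ\gamma^2$. At most $(4/\eta)(2+2KJ)\gamma$ of them reach $\eta\gamma/4$. Adding the four counts and using $J\le5/\eta$ gives $|U|\le50K\gamma/\eta^2$.

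**The linear program:** Choose $b$ by applying (4) to the rows of $M$ indexed by $U$. The error is at most $\eta\gamma^2$. Together with (6), this shows that $\mathbf 1_S$ satisfies (1). Every feasible $x$ has $\|Md\|_\infty\le K\gamma$, and hence
$$|\Phi(x)-\widetilde\Phi(x)|=\tfrac12\Big|\sum_{v\in U}d_v(M(d-b))_v+\sum_{v\notin U}d_v(Md)_v\Big|\le K^2\eta\gamma^2 .$$
An optimal solution $x$ thus satisfies
$$\Phi(x)\le\Phi(\mathbf 1_S)+\varepsilon\gamma^2/4\le(1+\varepsilon)c(S)-q(S)<0 .$$
Rounding keeps the value negative. □

### 5.2 The AGGREGATE algorithm

**Theorem 1.** *On $(t,\theta)$-observed instances $I$ of Problem 2, AGGREGATE has approximation ratio $2(1+\varepsilon)^2$. It is deterministic and runs in time $|I|^{\mathrm{poly}(t/(\theta\varepsilon))}$.*

*Proof.* Assume $\mathrm{OPT}>0$, and consider the run with $(1+\varepsilon)\mathrm{OPT}<\lambda\le(1+\varepsilon)^2\mathrm{OPT}$. Whenever $q(V)\ge\lambda$, some cluster $S$ of an optimal partition has $q(S)>(1+\varepsilon)c(S)$. By Lemma 1, every query is answered with a violated inequality of (2).

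The ellipsoid method therefore ends with polynomially many of these inequalities that are jointly infeasible [Grötschel et al. 1988, Chapter 6]. By duality, the restricted cluster LP has a solution $z$ of value less than $\lambda$. This value equals $\sum_{\{u,v\}}\ell_{uv}$.

Consider a step of ROUND, and sum over the sets $S$ with weights $z_S$. The costs of their decisions total
$$\sum_{\{u,v\}\subseteq V'}\big(w^-_{uv}y_{uv}+2w^+_{uv}(1-y_{uv})\big)\le2\sum_{\{u,v\}\subseteq V'}\ell_{uv}.$$
The $\ell$-values of the decided pairs total $\sum(2-y_{uv})\ell_{uv}\ge\sum\ell_{uv}$, over the same pairs. Sets disjoint from $V'$ contribute to neither total, so the set required by ROUND exists. Every pair is decided once, and the output costs at most $2\lambda$.

Finally, SEPARATE examines $n^{O(k)}$ choices and spends polynomial time on each. □

Rescaling $\varepsilon$ and applying Observation 1 gives the result for aggregation.

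**Corollary 1.** *For fixed $\alpha,\varepsilon>0$, Problem 1 has a deterministic polynomial-time $(2+\varepsilon)$-approximation on instances in which every object occurs in at least $\alpha m$ inputs. In particular, it has one for every fixed $m$.*

For the last statement, discard the objects that occur in no input and take $\alpha=1/m$.

**Corollary 2.** *Let $\mathcal M$ be a class of graphs closed under taking subgraphs. Consider unweighted correlation clustering in which the graph of unlabeled pairs belongs to $\mathcal M$. If $\mathcal M$ omits some graph, there is a polynomial-time $(2+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Otherwise, under the UGC, every constant ratio is NP-hard.*

*Proof.* If a graph on $t+1$ vertices is omitted, no member of $\mathcal M$ contains a clique of that size, and Theorem 1 applies with $\theta=1$. The unrestricted unweighted problem is as hard to approximate as multicut [Demaine et al. 2006], for which every constant ratio is NP-hard under the UGC [Chawla et al. 2006]. □

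### 5.3 The lower bound

**Theorem 2.** *Assume the UGC. For every $\varepsilon>0$ there are constants $m$ and $t$ such that ratio $2-\varepsilon$ is NP-hard for*

*(a) Problem 1 with at most $m$ inputs, even if all input clusters have size at most two, and*

*(b) unweighted $(t,1)$-observed instances of Problem 2.*

We use an intermediate problem. It is given by a graph $\Gamma$ and a multigraph $H$ on the same vertices, where the ends of every edge of $H$ are adjacent in $\Gamma$. Let $\mathrm{opt}(\Gamma,H)$ be the least number of edges of $H$ cut by a partition into cliques of $\Gamma$. The following lemma is proved in Section 5.4.

**Lemma 2.** *Assume the UGC. For every $\varepsilon\in(0,1/20)$ there is a constant $\Delta$ for which the following is NP-hard. Given $Q>0$ and $\Gamma,H$ with degrees at most $\Delta$, distinguish $\mathrm{opt}(\Gamma,H)\le(1+\varepsilon)Q$ from $\mathrm{opt}(\Gamma,H)\ge(2-9\varepsilon)Q$.*

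*Proof of Theorem 2.* It suffices to construct instances whose optimum is $\mathrm{opt}(\Gamma,H)$. Call a pair at distance exactly two in $\Gamma$ a *conflict*. For any partition $\mathcal C$, let $\Psi(\mathcal C)$ be the number of cut edges of $H$ plus $\Delta$ times the number of conflicts inside clusters.

We have $\Psi(\mathcal C)\ge\mathrm{opt}(\Gamma,H)$. To see this, isolate one end of each conflict inside a cluster, which cuts at most $\Delta$ further edges each time. Then split every cluster into its components in $\Gamma$, which cuts no edge. A connected set with no conflict is a clique.

**Part (a):** Color the edges of $H$ and the conflicts, using separate colors for the two kinds. Require that two items of the same color have no equal or $\Gamma$-adjacent ends. Greedy coloring uses $O(\Delta^3)$ colors.

Each edge color gives one input, whose clusters are the edges of that color. Each conflict color gives $\Delta$ identical inputs, in which the ends of its conflicts are singletons. Then $D(\mathcal C)\ge\Psi(\mathcal C)$ for all $\mathcal C$. Objects in different clusters of an input are nonadjacent in $\Gamma$. So, for a partition into cliques, $D$ is exactly the number of cut edges.

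**Part (b):** Replace each vertex by a group of $\Delta$ objects, and label the pairs inside a group positive. Label all pairs between the groups of nonadjacent vertices negative. For each edge of $H$, label a separate pair between its two groups positive. A set with no labeled pair corresponds to a clique of $\Gamma$, so we may take $t=\Delta+1$. A partition into cliques lifts to a clustering whose cost is its number of cut edges.

Conversely, take any clustering, and choose a uniformly random representative of each group. The representatives induce a partition $\mathcal C$ of the vertices. An edge of $H$ is cut only if its positive pair is cut, or an end of that pair is separated from its representative. For a given end, the latter has probability at most $1/\Delta$ times the number of cut pairs in its group. Each group serves at most $\Delta$ edges. A conflict is joined with probability $1/\Delta^2$ times the number of joined negative pairs between its groups. Thus $\mathbb E\Psi(\mathcal C)$ is at most the cost of the clustering. □

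### 5.4 The hard instances

We need an entropy inequality. Let $\mu$ be the uniform distribution on a finite product set. Each coordinate is either *attached* to a position in $[n_0]$, or is a *pointer* with values in $[n_0]$. For $B\subseteq[n_0]$, replace by a blank every coordinate attached to a position in $B$, and every pointer whose value is in $B$. Write $\nu_B$ for the image of a distribution $\nu$ under this map.

**Lemma 3.** *Let $s$ be sufficiently large in terms of $k$ and $\varepsilon$, and let $s\le n_0\le ks$. For every $\nu$ and a uniformly random $s$-element set $B$,*
$$\mathbb E_B\,\mathrm{KL}(\nu_B\|\mu_B)\le\big(1-(1-\varepsilon)s/n_0\big)\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* Expand both sides by the chain rule. By convexity, conditioning on the earlier coordinates instead of their images can only increase the terms on the left. So it suffices to treat one coordinate. For an attached coordinate the factor is exactly $1-s/n_0$.

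For a pointer, put $y_j=n_0\nu(j)$ and $\psi(y)=y\ln y-y+1$. Then $\kappa=\mathrm{KL}(\nu\|\mu)$ is the average of the $\psi(y_j)$. If $\bar y_B$ denotes the average of $y$ over $B$, the left side equals
$$(1-s/n_0)\kappa+(s/n_0)\,\mathbb E\psi(\bar y_B).$$
We show that $\mathbb E\psi(\bar y_B)\le\varepsilon\kappa$. Write $y_j-1=u_j+v_j$, where $v_j=y_j-1$ if $y_j>\sqrt s$ and $v_j=0$ otherwise. Since $\psi''(y)=1/y$, and $\psi(y)\ge(y-1)(\ln y-1)$ for $y\ge1$,
$$u_j^2\le2\sqrt s\,\psi(y_j),\qquad0\le v_j\le\psi(y_j)/(\ln\sqrt s-1).$$
Let $X$ and $X'$ be the averages of $u$ and $v$ over $B$, minus their expectations. Then $\mathbb EX^2\le2\kappa/\sqrt s$ and $\mathbb E|X'|\le2\kappa/(\ln\sqrt s-1)$. Also $X+X'=\bar y_B-1$ has absolute value at most $k$. One of $|X|,|X'|$ is at least half of that absolute value, so
$$\psi(\bar y_B)\le(X+X')^2\le4X^2+2k|X'|.$$
Taking expectations proves the claim for large $s$. □

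*Proof of Lemma 2.* A unique game on a graph $G$ with edge set $E$ and alphabet $[R]$ prescribes, for each edge, a bijection between the labels of its ends. The UGC gives absolute constants $d_0,\beta>0$ with the following property. For every $\zeta>0$ there is an $R$ such that, on simple graphs of degree at most $d_0$, it is NP-hard to distinguish these cases:

- YES: some labeling violates at most a $\zeta$ fraction of the edges.
- NO: every labeling violates at least a $\beta$ fraction.

This form follows by degree reduction [Dinur 2007, Lemma 4.1], which adds only equality constraints and changes the least violated fraction by at most an absolute constant factor. Subdividing every edge into three then makes the graph simple.

**Parameters:** Let $L=\lceil1/\varepsilon\rceil$. Choose integer *scales* $k_1,\dots,k_L$ with $k_1\ge25/\varepsilon^4$ and $k_{i+1}\ge\exp(4k_i^3)$. Let $r$ be a common multiple of the scales. Take it large enough that $8/\sqrt r\le k_L^{-2}$ and that Lemma 3 applies at every scale $k$, with $s=r/k$ and $n_0=r-1$.

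Next choose a large $N$, and finally $\zeta=\varepsilon/(k_LN)$, which fixes $R$. Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, for fixed $\varepsilon$ and $r$, uniformly in $G$, $R$ and the partition under study.

**The construction:** For $e=(e_1,\dots,e_N)\in E^N$, let $\Lambda_e$ be the set of ways to choose a satisfying pair of labels for each $e_c$. A *corner* $P$ of $e$ is a tuple consisting of one end of each $e_c$. Reading off the labels at $P$ gives a bijection $\pi_{e,P}:\Lambda_e\to[R]^N$.

A *cell* is a pair $(P,x)$, where $P$ is an $N$-tuple of vertices and $x\subseteq[R]^N$. Choose $e$ uniformly. Then choose, uniformly and independently, corners $P_1,\dots,P_r$ and a map $z:\Lambda_e\to[r]$. Put
$$\sigma_j=\big(P_j,\ \pi_{e,P_j}(z^{-1}(j))\big),\qquad F=\{\sigma_1,\dots,\sigma_r\}.$$
The unordered sets $F$ that can arise are called *faces*. They are the vertices of $\Gamma$, and two are adjacent if they share a cell.

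A *move at scale $k$* continues this experiment, with $\delta=1/k$ and $s=r/k$. Choose a uniform $s$-element set $B\subseteq[r]$. Resample $P_j$ for each $j\in B$, and resample uniformly within $B$ each value $z(i)$ that lies in $B$. This gives cells $\sigma'_j$ and a face $F'$. The cells $\sigma'_j$ with $j\in B$ are called *fresh*, and the others are unchanged.

Let $\mathcal R$ be the retained information, consisting of $e$, $B$ and the cells at positions outside $B$. Given $\mathcal R$, the old and new tuples of cells are independent and identically distributed. Each tuple, together with $e$, is independent of $B$.

In $H$, join distinct faces $F_1,F_2$ by
$$\frac QL\sum_{k\in\{k_1,\dots,k_L\}}k\,\Pr{}_k\big[\{F,F'\}=\{F_1,F_2\}\big]$$
edges, where $Q$ is $|E|^N$ times a constant that clears the denominators. A cell arises from at most $d_0^N$ tuples $e$, and each $e$ gives a constant number of faces. Hence both degrees are bounded by a constant $\Delta$, and the construction takes polynomial time.

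**The YES case:** Fix a labeling that violates at most a $\zeta$ fraction of the edges. Call $(P,x)$ *true* if the tuple of labels of $P$ belongs to $x$. Group the faces by their first true cell, in some fixed order of the cells, and leave faces without one as singletons. The groups are cliques.

If all edges of $e$ are satisfied, exactly one position holds a true cell. Unless that position is in $B$, the faces $F,F'$ are in the same group. So a move is cut with probability at most $\delta+N\zeta$, and $\mathrm{opt}(\Gamma,H)\le(1+\varepsilon)Q$.

The rest of the proof treats the NO case.

**Choosing a cell in each face:** Fix a partition into cliques, and a reference face $F_0$ in each part. For $F$ in that part, let $\varphi(F)$ be the first cell of $F\cap F_0$.

Suppose that $F,F'$ are in the same part and $\varphi(F)\ne\varphi(F')$. Then $F_0$ meets $F'\setminus F$ or $F\setminus F'$. The face $F$ determines $F_0$, and each fresh corner is uniform among $2^N$ possibilities. By symmetry between $F$ and $F'$, this event has probability at most $2r^22^{-N}=o(1)$. It therefore suffices to bound $\Pr[\varphi(F)\ne\varphi(F')]$ from below.

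Define
$$f(e,\sigma)=\Pr[\varphi(F)=\sigma_1\mid e,\ \sigma_1=\sigma].$$
Since faces are unordered, every position gives the same function. At scale $k$, call a cell *heavy* for $e$ if $f\ge k^{-1/4}$, *light* if $f\le\exp(-k^3)$, and *medium* otherwise. Let $p_{\rm h},p_{\rm l},p_{\rm m}$ be the probabilities that $\varphi(F)$ has these types. The medium ranges of different scales are disjoint, so the values $p_{\rm m}$ sum to at most one over all scales.

The chosen cell is replaced with probability about $\delta$. We will find a second contribution of almost $\delta$. It comes from the arrival of heavy cells and from the instability of light ones.

**No label is influential:** Let $x$ be a random set that contains each element independently with probability $1/r$. Let $\chi_a(x)$ be the indicator of $a\in x$, normalized to mean zero and variance one. Put
$$b_{P,a}(e)=\mathbb E_x\big[f(e,(P,x))\chi_a(x)\big],\qquad \bar b_e(i)=\mathbb E_P\,b_{P,\pi_{e,P}(i)}(e)\quad(i\in\Lambda_e),$$
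where $P$ is a uniform corner of $e$ in the second expression. We claim that
$$\mathbb E_e\max_i|\bar b_e(i)|=o(1). \tag{7}$$

Condition on $P_1=P$. The edges $e_c$ are now independent, each uniform among at most $d_0$ choices. Norms and Efron–Stein components refer to this product space. Let $Z\subseteq[N]$ be the set of coordinates at which all $r$ corners agree. It is independent of $(e,\sigma_1)$, and contains each coordinate independently with probability $p=2^{1-r}$.

Define $b^Z_{P,a}$ like $b_{P,a}$, but with $f$ also conditioned on $Z$. Then $b_{P,a}=\mathbb E_Zb^Z_{P,a}$. The function $b^Z_{P,a}$ does not depend on $e_c$ for $c\in Z$, because in such a coordinate all corners agree with $P$ and each map $\pi_{e,P_j}\pi_{e,P}^{-1}$ is the identity. By Cauchy–Schwarz, for $A\subseteq[N]$,
$$\|b_{P,a}^{=A}\|_2^2\le(1-p)^{|A|}\,\mathbb E_Z\|(b^Z_{P,a})^{=A}\|_2^2 .$$
Let $I_{P,a}=\mathbb E_Z\|b^Z_{P,a}\|_2^2$. Bessel's inequality gives $\sum_aI_{P,a}\le1$. For any degree $\ell$,
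$$\|b_{P,a}^{>\ell}\|_2^2\le(1-p)^\ell I_{P,a},\qquad\|b_{P,a}^{\le\ell}\|_4^4\le(9d_0)^\ell I_{P,a}^2. \tag{8}$$
The second bound uses hypercontractivity: on a product of spaces whose atoms have probability at least $1/d_0$, a function $g$ of degree at most $\ell$ has $\|g\|_4^4\le(9d_0)^\ell\|g\|_2^4$ [O'Donnell 2014, Chapter 10].

For $\tau>0$, let $\mathcal L(P)=\{a:I_{P,a}\ge\tau\}$. This list has at most $1/\tau$ elements. Since $|b_{P,a}|\le1$,
$$\max_i|\bar b_e(i)|\le\max_i\Pr_P[\pi_{e,P}(i)\in\mathcal L(P)]+\mathbb E_P\max_{a\notin\mathcal L(P)}|b^{\le\ell}_{P,a}(e)|+\mathbb E_P\max_a|b^{>\ell}_{P,a}(e)|. \tag{9}$$
By (8), the last two terms have expectations at most $((9d_0)^\ell\tau)^{1/4}$ and $(1-p)^{\ell/2}$.

For the first term, consider the game in which two players receive independent uniform ends of a random edge of $G$, and must answer with labels from the same satisfying pair. On an edge violated by the first player's labeling, they lose with probability at least $1/2$. So the value is at most $1-\beta/2$. The $N$-fold repetition of a projection game of this value has value $\omega_N\le\exp(-\Omega(\beta^2N))$, independently of the alphabet [Rao 2011].

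In the repeated game, let each player answer a corner $P$ with a uniform element of $\mathcal L(P)$, or arbitrarily if the list is empty. This strategy shows that
$$\tau^2\,\mathbb E_e\sum_i\Pr_P[\pi_{e,P}(i)\in\mathcal L(P)]^2\le\omega_N .$$
The first term of (9) thus has expectation at most $\sqrt{\omega_N}/\tau$. Choosing $\ell$ large, then $\tau$ small, and then $N$ large proves (7).

**Heavy cells:** Fix a scale, and let $h=\Pr[\text{some fresh cell is heavy}\mid\mathcal R]$. We claim that
$$\mathbb Eh^2\le\varepsilon^2\delta+o(1). \tag{10}$$

For $x\subseteq\Lambda_e$, let $\bar f_e(x)=\mathbb E_Pf(e,(P,\pi_{e,P}(x)))$. This function takes values in $[0,1]$, and its first-level Fourier coefficients are the $\bar b_e(i)$. Its mean $m_e=\Pr[\varphi(F)=\sigma_1\mid e]$ is at most $1/r+r2^{-N}\le2/r$.

Put $W_e=\sum_i\bar b_e(i)^2$ and $b_e^*=\max_i|\bar b_e(i)|$. Apply Hölder's inequality to $W_e=\mathbb E[\bar f_e\sum_i\bar b_e(i)\chi_i]$. Since $\mathbb E\chi_i^4\le r$, we get
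$$W_e^4\le m_e^3\big(3W_e^2+r(b_e^*)^2W_e\big).$$
Either $W_e\le r(b_e^*)^2$, or this inequality gives $W_e\le2m_e^{3/2}$. By (7), $\mathbb EW_e\le6r^{-3/2}+o(1)$.

For $j\in B$, let $x,x'$ be the preimages of $j$ before and after the move. Independently for each label, membership in $x$ and membership in $x'$ each have probability $1/r$, and both occur with probability $1/(rs)$. Their correlation is $(1/s-1/r)/(1-1/r)\in[0,1/s]$. Fourier expansion gives
$$\mathbb E[\bar f_e(x)\bar f_e(x')\mid e]\le m_e^2+W_e/s+m_e/s^2 .$$
By Markov's inequality, $h\le\delta^{-1/4}s\,\mathbb E[f(e,\sigma'_j)\mid\mathcal R]$. Squaring and using conditional independence,
$$\mathbb Eh^2\le\delta^{-1/2}s^2\,\mathbb E[\bar f_e(x)\bar f_e(x')]\le\delta^{-1/2}\big(4\delta^2+8/\sqrt r\big)+o(1)\le5\delta^{3/2}+o(1).$$
This proves (10), because $\sqrt\delta\le\varepsilon^2/5$.

**Light cells:** Let $\mathcal E$ be the event that
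$$\Pr[\varphi(F')=\varphi(F)\mid\mathcal R,\sigma_1,\dots,\sigma_r]<\delta^2 .$$
We claim that
$$\Pr[\mathcal E]\ge\delta\big(1+(1-3\varepsilon)p_{\rm l}\big)-o(1). \tag{11}$$

Condition on $e$, on $1\notin B$, and on $\sigma_1=\sigma$, where $\sigma$ is light and $f=f(e,\sigma)>0$. The other corners and the remaining values of $z$ have a product distribution $\mu$ as in Lemma 3, with the values of $z$ as pointers. Let $\nu$ be $\mu$ conditioned on $\varphi(F)=\sigma$, and let $g=\Pr[\varphi(F')=\sigma\mid\mathcal R]$.

We have $\mathrm{KL}(\nu\|\mu)=\ln(1/f)$, and $\nu_B$ has density $g/f$ with respect to $\mu_B$. Lemma 3 yields
$$\mathbb E_{B,\nu}\ln(1/g)\ge(1-\varepsilon)\delta\ln(1/f).$$
On the other hand, $\mathbb E_{B,\nu}[f/g]\le1$, and pointwise
$$\ln(1/g)\le2\ln k+\mathbf 1[g<\delta^2]\ln(1/f)+f/g .$$
Since $\ln(1/f)\ge k^3$, it follows that
$$\Pr_{B,\nu}[g<\delta^2]\ge(1-\varepsilon)\delta-(1+2\ln k)/k^3\ge(1-2\varepsilon)\delta .$$
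The same holds at every position $j$, and $\Pr[j\notin B]\ge1-\varepsilon$. Therefore
$$\sum_j\Pr[\mathcal E,\ \varphi(F)=\sigma_j,\ j\notin B]\ge(1-3\varepsilon)\delta p_{\rm l}.$$
We also have $\sum_j\Pr[\varphi(F)=\sigma_j,\ j\in B]\ge\delta$.

With probability $1-o(1)$ the corners $P_1,\dots,P_r$ are distinct. In that case the events in these two sums are disjoint. Moreover, each event in the second sum then implies $\mathcal E$, because a replaced corner reappears with probability at most $r2^{-N}<\delta^2$. This proves (11).

**Combining the estimates:** We count two disjoint ways in which $\varphi$ changes. In the first, $\mathcal E$ occurs and no fresh cell is heavy. Use conditional independence, the inequality $h\le\varepsilon+h^2/\varepsilon$, and (10). A change of this kind has probability at least
$$\Pr[\mathcal E]-\mathbb E[\mathbf 1_{\mathcal E}h]-\delta^2\ge(1-\varepsilon)\Pr[\mathcal E]-2\varepsilon\delta-o(1).$$
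In the second, $\varphi(F')$ is a fresh heavy cell that does not belong to $F$. This has probability at least $\delta p_{\rm h}-o(1)$, since $B$ is independent of $e$ and the new tuple. By (11),
$$k\Pr{}_k[\varphi(F)\ne\varphi(F')]\ge1+p_{\rm l}+p_{\rm h}-7\varepsilon-o(1)=2-p_{\rm m}-7\varepsilon-o(1).$$
The average of $p_{\rm m}$ over the scales is at most $1/L\le\varepsilon$. For large $N$, the partition therefore cuts at least $(2-9\varepsilon)Q$ edges of $H$. □

## 6. RELATED WORK

For complete inputs, Ailon et al. [2008] approximate clustering aggregation within $4/3$, and Azgor et al. [2026] within $1.21+\varepsilon$. The problem is APX-hard for three inputs [Bonizzoni et al. 2008]. Under the UGC, Theorem 2 shows that these ratios cannot be extended to partial inputs, even for a large constant number of them, unless P = NP.

Correlation clustering is due to Bansal et al. [2004]. Constant ratios are known for complete multipartite graphs [Chawla et al. 2015] and for complete graphs with weights in a bounded range [Jafarov et al. 2020]. Rao K. N. et al. [2026] study pairs that are missing at random. Garvardt and Komusiewicz [2026] study exact kernelization under restrictions on the missing pairs. A result similar in form to Theorem 1 is the factor 2 of Chekuri and Madan [2017] for multicut when the demand graph has no large induced matching. There, all separation requirements are hard constraints.

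The cluster LP and its factor-2 rounding are from Cao et al. [2024]. The rounding goes back to Kleinberg and Tardos [2002], and ROUND is a greedy form of it.

The closest work to our algorithm is that of García-Soriano and Schohn [2026]. They approximately separate the dual on complete graphs, including bounded weights, and obtain ratio $1.3865+\varepsilon$ in the unweighted case. Their separator and the known rounding essentially give the case $t=1$ of Theorem 1. We share their outline, which is to approximate the set by neighborhoods, localize, and solve a dense problem. Their localization uses the fact that every bipartition of an optimal violating set is crossed by a constant density of positive pairs. This fails already for $t=2$, and the localization at scale $\sqrt{c(S)}$ in Lemma 1 replaces it. The linearization in (1) follows Arora et al. [1999].

Under the UGC, ratio $2-\varepsilon$ is hard for uniform metric labeling [Manokaran et al. 2008] and for cluster deletion [Cao and Xu 2026]. These reductions use clusters of unbounded size, whereas our encoding by a constant number of inputs needs bounded degree. Our cells adapt the partition systems of Feige [1998], which Guruswami and Trevisan [2005] used for exact hitting sets. Lemma 3 is an asymptotic form of entropy inequalities studied by Bristiel and Caputo [2024].

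## 7. CONCLUDING REMARKS

We showed that clustering aggregation can be approximated within $2+\varepsilon$ whenever each object is observed in a fixed positive fraction of the inputs. The same holds for correlation clustering whenever the unlabeled pairs avoid a fixed subgraph. Under the UGC, no smaller constant works for all such fractions or all such subgraphs.

The algorithm is of theoretical interest only, since its exponent is a large polynomial in $t/(\theta\varepsilon)$. We do not know whether the exponent can be made an absolute constant. The best ratio for an individual value of $\alpha$ or $t$ also remains open.
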